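# Polynomial-size branch-and-cut and the integrality gap of set covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear relaxation of a set-covering problem with $m$ rows is within a factor $1+\ln m$ of the optimum. We show, with no complexity assumption, that branch-and-cut of polynomial size has asymptotically the same worst-case ratio. Fix $\epsilon>0$ and take a random instance with $n$ columns, a suitable polynomial number $m$ of rows, and $\lceil\ln^2 n\rceil$ ones per row. With high probability the optimum is at least $(1-\epsilon)\ln m$ times the LP value, yet raising the LP bound by a factor $1+\epsilon$ takes $n^{\Omega(\log n/\log\log n)}$ nodes and cuts. The tree may branch on arbitrary split disjunctions and may reuse Chvátal-Gomory and split cuts of any rank, with coefficients of any size. The bound persists when the split closure of rank $n^{1/200}$ is available at every node for free.

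## 1 Introduction

Let $A$ be an $m\times n$ 0/1 matrix and let $e$ denote an all-ones vector. We study the set-covering problem

$$\mathrm{OPT}(A)=\min\{e^Tx: Ax\ge e,\ x\in\{0,1\}^n\}.\tag{1}$$

Write $\mathrm{LP}(A)$ for the value of its continuous relaxation. It is classical that $\mathrm{OPT}(A)\le(1+\ln m)\,\mathrm{LP}(A)$ [Lo75].

Bienstock and Zuckerberg [BZ06] proved that a linear program of polynomial size matches, within $1-\epsilon$, the bound given by all Chvátal-Gomory cuts of any fixed rank. See [Ma20, FHW21] for simpler constructions and [EFRW26] for packing problems. A solver, however, is limited by the *number* of its cuts and nodes rather than by their rank. It can derive cuts from earlier cuts for polynomially many rounds, reuse them, and branch. We ask whether this freedom improves the factor $\ln m$.

Our model includes both resources. A *rank-$q$ tree* branches on arbitrary split disjunctions, and prunes a node by means of the whole rank-$q$ split closure of its linear program. Adding a cut costs one leaf (see Section 1.2). Our main consequence is the following.

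**Theorem 1.1** *There is a constant $\gamma>0$ such that for each $0<\epsilon<1$ there is an integer $C$ with the following property. Let $A$ have $m=n^C$ rows, whose supports are independent, uniformly random sets of $\lceil\ln^2n\rceil$ columns. With probability tending to 1 as $n\to\infty$,*

*(i) $\mathrm{OPT}(A)\ge(1-\epsilon)(\ln m)\,\mathrm{LP}(A)$, and*

*(ii) for $q\le n^{1/200}$, every rank-$q$ tree that proves $\mathrm{OPT}(A)>(1+\epsilon)\,\mathrm{LP}(A)$ has at least $n^{\gamma\ln n/\ln\ln n}$ leaves.*

Earlier lower bounds are of three kinds.

- Integrality gaps that survive many *rounds* of cutting planes or lift-and-project appear in [BGHMP06, AAT05, ST10]. In particular, [AAT05] obtains the logarithmic gap for set covering in the Lovász-Schrijver hierarchy. Such results do not exclude short derivations of high rank.
- Lower bounds for extended formulations, such as [BFPS15], concern one linear program that serves all objectives. They do not apply to cuts chosen for a given objective.
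- Superpolynomial bounds on *size* are known for exact statements. For cutting planes see [Pu97], [HP17, FPPR17] (random formulas of logarithmic width) and [REGJR26]. Trees with general disjunctions were studied in [BFI+18, DT20]. Dey, Dubey and Molinaro [DDM21] gave an exponential bound for a set-covering instance with exponentially many rows. Closest to our work, Gläser and Pfetsch [GP23] used interpolation to obtain bounds superpolynomial in the input length.

Our size bound is weaker than that of [GP23], but it applies to any constant-factor improvement of the LP bound. If NP $\ne$ coNP, a superpolynomial worst-case bound for ordinary trees follows from the hardness of approximating set cover [Fe98, DS14] together with [DT20]. Theorem 1.1 is unconditional and holds for random instances.

The lower bound uses only one property of the matrix. We identify each row with its support.

**Definition 1.2** *A matrix with $k$ ones in each row is $\Delta$-expanding if every family of $r\le\sqrt n$ rows contains at least $(k-\Delta)r$ columns.*

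**Theorem 1.3** *There are constants $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $k,\Delta$ be positive integers with $10\Delta\le k\le\ln^3n$. Let $A$ be $\Delta$-expanding, with $n$ columns and $k$ ones in each row. For $q\le n^{1/200}$, every rank-$q$ tree that proves*
$$\mathrm{OPT}(A)>\frac{n}{k-5\Delta}$$
*has at least $n^{\gamma\ln n/\ln\ln n}$ leaves.*

Note that $\mathrm{LP}(A)\le n/k$. The Appendix derives Theorem 1.1 from Theorem 1.3, as well as the following statement about vertex cover in $k$-uniform hypergraphs.

**Corollary 1.4** *Fix $k\ge20$ and $0<\epsilon<1$. Let $A$ have $\lceil(2/\epsilon)^k\rceil n$ independent, uniformly random rows with $k$ ones each. With probability tending to 1, $\mathrm{OPT}(A)\ge(1-\epsilon)n$, while for $q\le n^{1/200}$ every rank-$q$ tree that proves $\mathrm{OPT}(A)>n/(k-10)$ has at least $n^{\gamma\ln n/\ln\ln n}$ leaves.*

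### 1.1 Outline

We walk down the tree while maintaining an affine subspace $L$ and a fractional point in it, called the center. Roughly, an inequality is $z$-safe if a 0/1 point of $L$ cannot violate it, and cover certain designated rows, without a fluctuation of size $z$ around the center. An inequality that is not $z$-safe can be made false at all 0/1 points of $L$ by adding a limited number of equations. This deletes a subtree and moves the center by about $z$.

To divide the number of leaves by $t$, we may have to delete $t$ subtrees. If the moves added up, we would lose a factor $t$ in safety and obtain only a polynomial bound. However, successive moves are orthogonal. When they are randomized to have mean nearly zero, their sum still has size about $z$ in every fixed direction. One phase therefore divides the number of leaves by a power of $n$, and divides the safety by only a power of $\ln n$.

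The remaining difficulty is arithmetic: the equations of $L$ must keep enough 0/1 solutions. Section 3 deals with this.

We borrow several ideas. A random walk that freezes constraints is used in discrepancy theory [LM15], and descending a proof by counting leaves goes back to [IPU94]. Closures in expanders are standard (see [AHI05]). Our Fourier argument follows the pattern of [KLP17], and the treatment of large coefficients adapts the critical index of [Se07].

### 1.2 Branch-and-cut trees

A *split* is a pair of inequalities $\pi^Tx\le\pi_0$ and $\pi^Tx\ge\pi_0+1$, called its *sides*, with $\pi$ and $\pi_0$ integral. A *split cut* for a rational polytope $P$ is an inequality valid for the intersection of $P$ with each side of some split. Chvátal-Gomory cuts are split cuts. The split cuts define the *split closure* $P^{(1)}$. It is a rational polytope, and finitely many split cuts suffice to define it [CKS90]. Put $P^{(0)}=P$ and $P^{(i+1)}=(P^{(i)})^{(1)}$.

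**Definition 1.5** *Let $B$ be rational. Consider a rooted binary tree in which the two edges leaving each internal node carry the two sides of a split. For a node $u$, let $\mathcal I(u)$ consist of $Ax\ge e$, $0\le x\le e$, $e^Tx\le B$, and the inequalities on the path to $u$. Let $P_u$ be the polytope they define. The tree is a rank-$q$ tree that proves $\mathrm{OPT}(A)>B$ if $P_u^{(q)}=\emptyset$ for every leaf $u$.*

An irrational $B$ is replaced by $\lfloor B\rfloor$. The case $q=0$ is branch-and-bound with general disjunctions.

Suppose a cut $a^Tx\le b$, scaled to be integral, is valid for $P_u^{(q)}$. We add it at $u$ by branching on $a^Tx\le b$ and $a^Tx\ge b+1$. The second child is a leaf, and the cut is available throughout the subtree of the first child. Cuts derived from the original system and from each other can be placed at the root. Thus our bounds apply to the total number of nodes and cuts in branch-and-cut, and to the number of cuts in a pure cutting-plane proof.

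### 1.3 Terminology and simple facts

In the rest of this section and in Sections 2 to 4, $A$ is as in Theorem 1.3 and $n$ is large. We set

$$t=n^{1/200},\qquad \rho=\frac1{k-4\Delta},\qquad \eta=\frac1{2k^2},\qquad \lambda=t^{-40},\qquad W=t^{13}.$$

- $\tilde O(\cdot)$ hides a factor $(\ln n)^{O(1)}$, with absolute constants. Expansion makes the rows distinct, so $k$, $1/\eta$ and $\ln m$ are all $\tilde O(1)$.
- A 0/1 vector *covers* a row if it has a 1 in a column of that row. A row is *inside* a set of columns if its support is contained in that set.
- $\|\cdot\|$ is the Euclidean norm. $\mathbb R^H$ is the subspace of vectors supported on $H$, and $v_H$ is the projection of $v$ onto it. The complement of $H$ is $\bar H$.
- If $|y-\rho|\le\eta$, then

$$1/k\le y\le1/2\qquad\text{and}\qquad(k-3\Delta)\,y\ge1+1/(2k).\tag{2}$$

For a random vector $Y$, let $\|Y\|_\psi$ be the infimum of those $z>0$ for which $\mathbf E\exp(\langle\theta,Y\rangle^2/z^2)\le2$ for all unit vectors $\theta$. This is the subgaussian norm [Ve18]. We do not require $Y$ to have mean zero.

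**Remark 1.6**

*(a) $\|\cdot\|_\psi$ satisfies the triangle inequality. It is not increased by orthogonal projection, and a mixture of distributions of norm at most $z$ has norm at most $z$. Moreover $\|\mathbf EY\|\le\|Y\|_\psi\le2\max\|Y\|$, and $\mathbf E\langle\theta,Y\rangle^2\le\|Y\|_\psi^2$ for unit $\theta$.*

*(b) Conditioning on an event of probability at least $\delta$ multiplies $\|Y\|_\psi$ by at most $\sqrt{\log_2(2/\delta)}$.*

*(c) Let $Y_i\in V_i$ for $i=1,\dots,r$, where the subspaces $V_i$ are pairwise orthogonal and $V_i$ is determined by the history before step $i$. Suppose that, given this history, $Y_i$ has mean zero and norm at most $z$. Then $\|\sum_iY_i\|_\psi=O(z)$.*

Part (a) is standard, and (b) is Jensen's inequality. For (c), the conditional expectation of $\exp\langle\theta,Y_i\rangle$ is at most $\exp(O(z^2)\|\theta_i\|^2)$, where $\theta_i$ is the projection of $\theta$ onto $V_i$. Since $\sum\|\theta_i\|^2\le\|\theta\|^2$, the usual supermartingale gives $\mathbf E\exp\langle\theta,\sum Y_i\rangle\le\exp(O(z^2)\|\theta\|^2)$. This implies (c); see [Ve18, Proposition 2.5.2].

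## 2 Main result

Here we prove Theorem 1.3 assuming Lemma 2.2, whose proof occupies Sections 3 and 4.

A *state* is an affine subspace $L\subseteq\mathbb R^n$ that contains a 0/1 point, together with bookkeeping data specified in Section 4. Each state has an *age*, and $\mathbb R^n$ has age 0. A *successor* of $L$ is a state $L'\subseteq L$ whose age is larger by one.

The *center* $x_L$ is the point of $L$ nearest to $\rho e$. If $L'\subseteq L$, then $x_{L'}-x_L$ lies in the space of vectors parallel to $L$ and orthogonal to $L'$. Along a chain of successors these spaces are pairwise orthogonal.

**Definition 2.1** *A linear inequality is* dead *at $L$ if no 0/1 point of $L$ satisfies it. It is* $z$-safe *at $L$ if there is a family $\mathcal G$ of at most $t^{25}$ rows with the following property: every random 0/1 point $p\in L$ that always covers $\mathcal G$ and always violates the inequality has $\|p-x_L\|_\psi>z$.*

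**Lemma 2.2** *States can be defined so that the following hold at every state $L$ of age less than $t^2$.*

*(a) For every family $\mathcal G$ of at most $t^{26}$ rows, there is a random 0/1 point $p\in L$ that always covers $\mathcal G$ and has $\|p-x_L\|_\psi\le t^2$.*

*(b) Suppose that $t^2\le z\le t^6$ and that the inequality $\ell$ is not $z$-safe at $L$. Then there is a random successor $L'$ at which $\ell$ is always dead, with $\|x_{L'}-x_L\|_\psi=\tilde O(z)$.*

*(c) Under the assumptions of (b), there is also a random successor $L'$, all of whose outcomes are translates of each other, such that $\ell$ is dead at $L'$ with probability at least $\eta/3$, and*
$$\|x_{L'}-x_L\|_\psi=\tilde O(z),\qquad\|\mathbf E(x_{L'}-x_L)\|\le2t^2.$$

We first record two properties of safety.

**Lemma 2.3** *Let $L$ have age less than $t^2$.*

*(i) If at most three inequalities have no common 0/1 solution in $L$, then one of them is not $2t^2$-safe. In particular, a dead inequality is not $2t^2$-safe.*

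*(ii) Let $\ell$ be $z$-safe at $L$. Let $L'\subseteq L$ be a random state with $\|x_{L'}-x_L\|_\psi\sqrt{\log_2(2/\delta)}\le z/2$. Then $\ell$ is $(z/2)$-safe at $L'$ with probability at least $1-\delta$.*

*Proof.* (i) Otherwise apply Lemma 2.2(a) to the union of the families that certify safety. Some inequality is violated with probability at least $1/3$. Conditioning on that event gives norm at most $2t^2$, a contradiction.

(ii) Let $\mathcal G$ certify safety at $L$. Suppose that the conclusion fails with probability greater than $\delta$, and condition on failure. Then $\|x_{L'}-x_L\|_\psi\le z/2$. Given $L'$, draw a 0/1 point $p\in L'$ that covers $\mathcal G$ and violates $\ell$, with $\|p-x_{L'}\|_\psi\le z/2$. Then $\|p-x_L\|_\psi\le z$, a contradiction. ■

*Proof of Theorem 1.3.* Suppose the tree has $S<n^{\gamma\ln n/\ln\ln n}$ leaves, where $\gamma\le1$ is chosen below. Then $\ln|\mathcal I(u)|=\tilde O(1)$ for every node $u$. We will pass to a successor $\tilde O(t)$ times in total, so ages stay below $t^2$.

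*Step 1: reaching a leaf.* Call a leaf *live* if no inequality on its path is dead. We maintain a state $L$, a node $u$, and numbers $z\in[t^5,t^6]$ and $S'$ such that

- every inequality of $\mathcal I(u)$ is $z$-safe at $L$, and
- at most $S'$ live leaves lie below $u$.

There is always a live leaf below $u$. Indeed, no inequality of $\mathcal I(u)$ is dead, and any 0/1 point of $L$ can be followed from $u$ down to a leaf.

We start at the root, with $L=\mathbb R^n$, $z=t^6$ and $S'=S$. A row is safe with $\mathcal G$ consisting of that row, and no 0/1 point violates a bound. A point with $e^Tp>n/(k-5\Delta)$ has $\langle e/\sqrt n,\,p-\rho e\rangle\ge\sqrt n/k^2>t^6$. So the objective inequality is safe as well.

If $u$ is not a leaf we perform a *phase*. Put $z'=z/(\ln n)^c$, where $c$ is a large absolute constant. The choice of $\gamma$ will ensure $z'\ge t^5$. Call a proper descendant of $u$ *heavy* if it currently has at least $S'/t$ live leaves below it. While the inequality on the edge entering some heavy node is not $z'$-safe, apply Lemma 2.2(c) to that inequality. Stop after $\lceil12t/\eta\rceil$ steps at the latest.

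With probability at least $\eta/3$, a step makes the inequality dead and removes at least $S'/t$ live leaves. This can happen at most $t$ times, so the expected number of steps is at most $3t/\eta$. Hence, with probability at least $3/4$, the phase ends before the step limit. In that case the edges entering heavy nodes are all $z'$-safe.

Split each move of the center into its conditional mean and a remainder. The outcomes of a step are translates of each other, so the space containing the move is known before the step. Remark 1.6(c) therefore applies to the remainders. The means contribute $\tilde O(t^3)$ in total. Thus the center moves, over the whole phase, by a vector of subgaussian norm $\tilde O(z')$.

For $c$ large enough, Lemma 2.3(ii) applies with $\delta=1/(4|\mathcal I(u)|)$. With probability at least $3/4$, all of $\mathcal I(u)$ is then $(z/2)$-safe, hence $z'$-safe, at the end of the phase. Fix an outcome in which both events occur.

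Now descend from $u$ for as long as there is a heavy child, arriving at a node $u'$. All of $\mathcal I(u')$ is $z'$-safe. Either $u'$ is a leaf, or it has fewer than $2S'/t$ live leaves below it. In the latter case we continue with $u'$, $z'$ and $2S'/t$.

Since a live leaf always exists, we reach a leaf within $1+\ln S/\ln(t/2)$ phases. For $\gamma=10^{-5}/c$, these phases divide $z$ by at most $t$, as required.

*Step 2: at the leaf.* We now have a leaf $u$ with $P_u^{(q)}=\emptyset$, and a state at which all of $\mathcal I(u)$ is $t^5$-safe. We use the following *move*. If two inequalities have no common 0/1 solution in the current state, then by Lemmas 2.3(i) and 2.2(b) we can make one of them dead. The center moves by a vector of norm $\tilde O(t^2)$.

The inequality $0\le-1$ is dead and valid for $P_u^{(q)}$. Suppose some dead inequality is valid for $P_u^{(i)}$. By the theorems of Farkas and Carathéodory, it is implied by a nonnegative combination of at most $n+1$ defining inequalities of $P_u^{(i)}$. That combination is dead too. Divide its terms into two halves. The two partial sums have no common 0/1 solution in the state, so one move makes one of them dead. After $O(\ln n)$ moves, a single defining inequality is dead.

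If $i\ge1$, this inequality is a split cut for $P_u^{(i-1)}$. One more move makes a side of its split dead, and then every 0/1 point of the state satisfies the other side. By Farkas' lemma, the cut is implied by that other side together with one inequality valid for $P_u^{(i-1)}$. The latter inequality must be dead.

After $O((q+1)\ln n)$ moves, therefore, an inequality of $\mathcal I(u)$ is dead in every outcome. But the center has moved by a vector of norm $\tilde O(t^3)$. By Lemma 2.3(ii), with positive probability all of $\mathcal I(u)$ is still $(t^5/2)$-safe. This contradicts Lemma 2.3(i). ■

## 3 Rounding inside a subspace

We first describe how to fix columns without destroying expansion.

**Definition 3.1** *A set $F$ of columns is $(b,s)$-closed if every family of $r\le s$ rows not inside $F$ contains at least $br$ columns outside $F$. We call $F$* closed *if it is $(k-2\Delta,\sqrt n/2)$-closed, and* weakly closed *if it is $(k-3\Delta,\sqrt n/4)$-closed.*

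The empty set is $(k-\Delta,\sqrt n)$-closed. Starting from a $(b,s)$-closed set, we allow two ways of enlarging it. A *request* adds one arbitrary column. An *absorption* adds all columns of a family of $r\le s/2$ rows, none inside the current set, that has fewer than $(b-\Delta)r$ columns outside the current set. When no absorption is possible, the set is $(b-\Delta,s/2)$-closed.

**Lemma 3.2** *If at most $R\le s/2$ requests are made, then at most $(k+1)R$ columns are added.*

*Proof.* We show that the total number $r$ of absorbed rows stays at most $R$. By induction, $r\le R+s/2\le s$ just after an absorption. The absorbed rows therefore contain at least $br$ columns outside the starting set. Each of these columns was added by a request or by an absorption, so there are at most $R+(b-\Delta)r$ of them. Hence $r\le R$. ■

A *frame* is a pair $(F,E)$, where $F$ is a set of columns and $E$ is a rational subspace of $\mathbb R^{\bar F}$. We write $\hat E=\mathbb R^F\oplus E$. It represents the linear forms whose values have been fixed. Let $\det E\ge1$ be the determinant of the lattice of integer points in $E$.

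To *fix* a set of columns means to add them to $F$ and to replace $E$ by its projection onto the remaining coordinates. This can only enlarge $\hat E$.

**Definition 3.3** *A frame is* good *if:*

*(G1) $F$ is closed;*

*(G2) $\|\xi\|_\infty\le\lambda\|\xi\|$ for all $\xi\in E$;*

*(G3) whenever $\theta\in E$ is within distance $W$ of $\mathbb Z^n$, every integer point nearest to $\theta$ lies in $E$.*

To *settle* a frame, repeat the following until (G1) and (G2) hold: fix the columns of a family of rows that violates (G1), or fix a column $j$ with $|\xi_j|>\lambda\|\xi\|$ for some $\xi\in E$.

An *extension* of a good frame is specified by a set $H\supseteq F$ with $|H\setminus F|\le t^{25}$, and an integral vector $w\in\mathbb R^{\bar F}$ with $\|w\|\le n^3$. It is computed as follows.

1. Replace $E$ by $E+\mathbb Rw$, fix $H$, and settle.
2. While (G3) fails, for some $\theta$ and nearest point $w'\notin E$, replace $E$ by $E+\mathbb Rw'$ and settle.

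The new space $\hat E$ contains the old one, $\mathbb R^H$, and $w$.

**Lemma 3.4** *Start from the frame $(\emptyset,\{0\})$ and apply at most $t^2$ extensions. Each extension terminates, and the resulting frame is good, with*
$$\dim E\le t^3,\qquad\ln\det E\le t^3,\qquad|F|\le t^{84}.$$

*Proof.* We use the potential $\Psi(E)=(2\lambda)^{\dim E}\det E$. We first claim that every rational subspace $K$ satisfying (G2) has

$$\det K\ge\lambda^{-\dim K}.\tag{3}$$

Let $M$ be a lattice basis matrix for $K$, and let $M_I$ be a nonsingular square submatrix formed by a set $I$ of its rows. The orthogonal projector onto $K$ has principal minor $(\det M_I)^2/(\det K)^2\ge(\det K)^{-2}$ on $I$. Its diagonal entries are at most $\lambda^2$, so Hadamard's inequality gives (3). In particular, $\Psi(E)\ge2^{\dim E}$ for every settled frame.

Consider the passage from a settled frame, with space $E$, to the next settled frame. We add an integral vector $w$ and fix some set $J$ of columns. Let $P$ be the projection that deletes $J$, and put $E'=PE$ and $K=E\cap\mathbb R^J$. The new space is $E''=E'+\mathbb RPw$.

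Let $\Lambda$ be the lattice of integer points in $E$. Its projection orthogonal to $K$ has determinant $\det E/\det K$. The contraction $P$ maps this projection injectively onto $P\Lambda$, which consists of integer points of $E'$. Hence $\det E'\le\det E/\det K$, and by (3),

$$\Psi(E')\le2^{-\dim K}\Psi(E).\tag{4}$$

If $Pw\notin E'$, then $\Psi(E'')\le2\lambda\,\mathrm{dist}(w,E)\,\Psi(E')$. Otherwise $E''=E'$. Thus step 1 multiplies $\Psi$ by at most $n^3$.

We claim that each iteration of step 2 at least halves $\Psi$. Now $w\notin E$ is an integer point nearest to some $\theta\in E$, and $\|\theta-w\|\le W$. If $Pw\notin E'$, the claim follows from $2\lambda W\le1/2$. If $K\ne\{0\}$, it follows from (4). So assume that $Pw\in E'$ and that $P$ is injective on $E$.

- If $Pw\notin P\Lambda$, then $P\Lambda$ has index at least 2 among the integer points of $E'$, and we are done.
- Otherwise $Pw=Pw_0$ for some $w_0\in\Lambda$. The vector $\zeta=\theta-w_0\in E$ has $\|P\zeta\|\le W$. Since $w-w_0$ is a nonzero integer vector and $\|\theta-w\|_\infty\le1/2$, we have $\|\zeta\|_\infty\ge1/2$. By (G2), $\|\zeta\|\ge1/(2\lambda)$. So $P$ multiplies volumes in $E$ by at most $2\lambda W\le1/2$.

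This proves the claim. Since $\Psi\ge1$ for settled frames, $O(t^2\ln n)$ vectors are added in total. Each increases $\dim E$ by at most 1 and $\ln\det E$ by at most $3\ln n$, and fixing columns increases neither. This gives termination and the first two bounds.

Fixing a column that violates (G2) either lowers $\dim E$ or multiplies $\det E$ by at most $\sqrt{1-\lambda^2}$. So this happens $O(t^2\lambda^{-2}\ln^2n)$ times. Together with the sets $H$, these columns make at most $t^{83}$ requests. All other fixed columns come from absorptions. Lemma 3.2, applied to the empty set, gives $|F|\le t^{84}$. ■

We next define a way of rounding that covers prescribed rows. Let $H$ be weakly closed, and let $\mathcal G$ be a family of at most $\sqrt n/4$ rows not inside $H$. Let $y$ satisfy $|y_j-\rho|\le\eta$ for $j\notin H$. By Hall's theorem, the rows of $\mathcal G$ contain pairwise disjoint *blocks* of $k-3\Delta$ columns outside $H$, one for each row.

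In each block $B$, choose one *leader*, taking $j$ with probability $a_j=y_j/\sum_{i\in B}y_i$, and set it to 1. Set each other $j\in B$ to 1 independently with probability $(y_j-a_j)/(1-a_j)$. By (2), this probability lies in $[1/(3k^2),1/2]$, and $a_j\le1/2$. Set each remaining column $j\notin H$ to 1 with probability $y_j$. The blocks and the remaining single columns, which we call *groups*, are treated independently.

We call the result the *block rounding* of $y$. It covers $\mathcal G$ and has mean $y_{\bar H}$. By Remark 1.6(c), its deviation from the mean has norm $O(\sqrt k)$. The next lemma shows that it can be conditioned on the equations of a frame.

**Lemma 3.5** *Let $(F,E)$ be as in Lemma 3.4, and let $L=p^*+\hat E^\perp$ with $p^*\in\{0,1\}^n$. Let $H\supseteq F$ be weakly closed, with $|H\setminus F|\le t^{25}$, and let $\alpha\in\{0,1\}^H$ agree with $p^*$ on $F$. Let $y\in L$ satisfy $|y_j-\rho|\le\eta$ for $j\notin F$. Let $\mathcal G$ be a family of at most $\sqrt n/4$ rows not inside $H$.*

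*Then there is a random 0/1 point $p\in L$ that equals $\alpha$ on $H$, covers $\mathcal G$, and has $\|(p-y)_{\bar H}\|_\psi\le t^2$.*

*Proof.* Let $p$ equal $\alpha$ on $H$ and the block rounding of $y$ elsewhere. We show that

$$\Pr[p\in L]\ge\exp(-O(t^3\ln n)).\tag{5}$$

Conditioning on $p\in L$ then gives norm $\tilde O(t^{3/2})\le t^2$.

Let $\Lambda$ be the lattice of integer points in $E$. For $\theta\in E$ put

$$\varphi(\theta)=\mathbf E\exp(2\pi i\langle\theta,p-p^*\rangle)=\mathbf E\exp(2\pi i\langle\theta,p-y\rangle).$$

The character $\theta\mapsto\exp(2\pi i\langle\theta,p-p^*\rangle)$ of the torus $E/\Lambda$ is trivial exactly when $p\in L$. So $\Pr[p\in L]$ is the average of $\mathrm{Re}\,\varphi$ over this torus.

Suppose first that $\mathrm{dist}(\theta,\mathbb Z^n)>W$. Let $d_j$ be the distance from $\theta_j$ to $\mathbb Z$. A Bernoulli variable with mean in $[1/(3k^2),1/2]$ has Fourier coefficient at $\theta_j$ of modulus at most $1-d_j^2/k^2$. In each group, the column with the largest $d_j$ is not a leader with probability at least $1/2$. So the group contributes to $\varphi(\theta)$ a factor of modulus at most $\exp(-\sum d_j^2/(2k^3))$, the sum being over its columns. Therefore

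$$|\varphi(\theta)|\le\exp\bigl(-(W^2-t^{25})/(2k^3)\bigr)\le\exp(-t^{25}).\tag{6}$$

By (G3), every other point of the torus is represented by some $\xi\in E$ with $\|\xi\|\le W$. By (G2), $\|\xi\|_\infty\le\lambda W$. For a group $g$, the variable $X=2\pi\langle\xi_g,p-y\rangle$ has mean zero, and $|X|\le2\pi\|\xi_g\|_1=o(1)$. Hence $\mathbf E\cos X\ge1/2$, and

$$|\mathbf E\sin X|=O(\|\xi_g\|_1^3)=O(k^2\lambda W\|\xi_g\|^2).$$

The columns of $H\setminus F$ contribute a phase $O(\lambda Wt^{25})$. The argument of $\varphi(\xi)$ is thus $O(k^2\lambda W^3+\lambda Wt^{25})=o(1)$, and so $\mathrm{Re}\,\varphi(\xi)\ge0$.

Finally, $\mathrm{Re}\,\varphi(\xi)\ge1/2$ when $\|\xi\|\le1/n$. This ball occupies at least a fraction $n^{-2\dim E}/\det E$ of the torus. Together with (6) and Lemma 3.4, this proves (5). ■

## 4 Proof of Lemma 2.2

A *state of age $a$* consists of a frame $(F,E)$ obtained from $(\emptyset,\{0\})$ by $a$ extensions, and a subspace $L=p^*+\hat E^\perp$. We require that $p^*$ be a 0/1 vector that covers every row inside $F$, and that

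$$|(x_L)_j-\rho|\le a\,t^{-3}\qquad\text{for all }j\notin F.$$

Fix a state of age less than $t^2$ and write $x=x_L$. Outside $F$, the coordinates of $x$ are within $\eta/2$ of $\rho$. Every 0/1 point of $L$ covers the rows inside $F$. So part (a) follows from Lemma 3.5 with $H=F$ and $y=x$.

Let $(F',E')$ be an extension of $(F,E)$. By expansion, at most $|F'|\le t^{84}$ rows are inside $F'$, so Lemma 3.5 is able to cover them. Let $p$ be a 0/1 point of $L$ that covers these rows, and put $L'=p+(\hat E')^\perp$. Since $x-\rho e\in\hat E\subseteq\hat E'$,

$$x_{L'}-x\ \text{ is the projection of }p-x\text{ onto }\hat E'.\tag{7}$$

Call $p$ *admissible* if, in addition, the projection of $p-x$ onto $E'$ has length at most $t^{10}$. By (G2), no coordinate of the center outside $F'$ then moves by more than $t^{-3}$. Hence $L'$ is a successor of $L$.

If $p$ is random with $\|p-x\|_\psi\le t^7$, the expected squared length of that projection is at most $t^{17}$. So the extra condition holds with probability at least $1/2$. We can impose it by conditioning, at the cost of a factor $\sqrt2$ in norm.

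In view of (7), the following lemma implies part (b).

**Lemma 4.1** *Suppose that $t^2\le z\le t^6$ and that $\ell$ is not $z$-safe at $L$. Then there are a fixed extension $(F',E')$ and a random admissible point $p$, with $\|p-x\|_\psi=\tilde O(z)$, such that $\ell$ is always dead at $p+(\hat E')^\perp$.*

*Proof.* Let $v$ be the coefficient vector of $\ell$, written so that a point $p$ violates $\ell$ when $v^Tp>\beta$. For $H\supseteq F$, let $r(H)$ be the projection of $v$ onto $(\hat E+\mathbb R^H)^\perp$. Put

$$\tau=\eta/(20z),\qquad M=\lceil4\tau^{-2}\ln n\rceil,\qquad K=\lceil(16z/\eta)^2\rceil.$$

Call a vector $r$ *flat* if $\|r\|_\infty\le\tau\|r\|$.

We build weakly closed sets $F=H_0\subset H_1\subset\cdots$. If $r=r(H_i)$ is not flat, request a column $j$ with $|r_j|>\tau\|r\|$. Then absorb rows, as in Lemma 3.2 with the closed starting set $F$, until the set is weakly closed. This gives $H_{i+1}$, and

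$$\|r(H_{i+1})\|^2\le(1-\tau^2)\|r(H_i)\|^2.$$

Stop when $r(H_i)$ is flat or when $i=KM$, and let $H$ be the last set. By Lemma 3.2, $|H\setminus F|=\tilde O(z^4)\le t^{25}$.

Since $F$ is closed, at most $t^{25}$ rows are inside $H$ but not inside $F$. As $\ell$ is not $z$-safe, there is a random 0/1 point $p^0\in L$ that covers every row inside $H$, violates $\ell$, and has $\|p^0-x\|_\psi\le z$.

*Case 1: $r=r(H)$ is flat.* Scale $\ell$ so that $\|r\|$ is 0 or 1. Let $w$ be obtained by rounding each coordinate of $n^2r$ to a nearest integer, and take the extension specified by $H$ and $w$.

The point $y=x+10zr$ lies in $L$, and by flatness it is within $\eta$ of $\rho$ outside $F$. Draw $p^0$. Then draw $p$ from Lemma 3.5 with this $y$ and with $\alpha=p^0_H$, covering the rows that are inside $F'$ but not inside $H$. We have

$$p-x=(p^0-x)_H+(p-y)_{\bar H}+10zr,$$

so $\|p-x\|_\psi=O(z)$.

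Let $p'$ be any 0/1 point of $p+(\hat E')^\perp$. Then $p'-p^0$ is orthogonal to $\hat E+\mathbb R^H$, and hence $v^T(p'-p^0)=\langle r,p'-p^0\rangle$. If $r=0$, it follows that $p'$ violates $\ell$.

If $\|r\|=1$, Chebyshev's inequality shows that, with probability at least $1/2$,

$$|\langle r,p^0-x\rangle|\le2z\qquad\text{and}\qquad|\langle r,p-y\rangle|\le2z.$$

Condition on this event. Then $\langle r,p-p^0\rangle\ge6z$. Moreover $p'-p$ is orthogonal to $w$, so

$$|\langle r,p'-p\rangle|=|\langle r-w/n^2,\,p'-p\rangle|\le1.$$

Hence $v^Tp'>v^Tp^0>\beta$, and $\ell$ is dead. It remains only to condition on admissibility.

*Case 2: $r(H)$ is not flat.* Here $H=H_{KM}$. For $0\le i\le K$ put $G_i=H_{iM}$ and $r_i=r(G_i)$. These vectors are nonzero, and $\|r_{i+1}\|\le\|r_i\|/n^2$.

Choose $v'\in v+\hat E$ that agrees with $r_K$ outside $H$, and let $g_i$ be the part of $v'$ outside $G_i$. We claim that

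$$\|r_i\|\le\|g_i\|\le4\|r_i\|.\tag{8}$$

The vectors $g_i$ and $r_i$ are both congruent to $v$ modulo $\hat E+\mathbb R^{G_i}$, and $r_i$ is the shortest such vector. This gives the first inequality. Also, $g_i-r_i$ is the part outside $G_i$ of some $\xi\in E$. Outside $H$, the vector $\xi$ agrees with $r_K-r_i$. By (G2),

$$\|\xi\|^2\le4\|r_i\|^2+t^{25}\lambda^2\|\xi\|^2.$$

Thus $\|\xi\|\le3\|r_i\|$, which proves (8).

For $i<K$ put $f_i=g_i-g_{i+1}$, the part of $v'$ on $G_{i+1}\setminus G_i$. By (8), $f_i\ne0$ and

$$\|g_{i+1}\|\le8\|f_i\|/n^2.\tag{9}$$

The unit vectors $u_i=f_i/\|f_i\|$ have disjoint supports, and $\|\mathbf Ep^0-x\|\le z$. So there is an index $i$ with $\mathbf E\langle u_i,p^0-x\rangle\le z/\sqrt K\le\eta/16$. Fix this $i$. The variable $\langle u_i,p^0-x\rangle$ is at least $-\sqrt n$, so the event

$$\langle u_i,p^0-x\rangle\le\eta/8\tag{10}$$

has probability at least $1/n$. Condition $p^0$ on it.

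Independently, let $p^1$ be the block rounding of $x+(\eta/2)u_i$ outside $G_i$, for the family of rows inside $G_{i+1}$ but not inside $G_i$. All its blocks lie in $G_{i+1}\setminus G_i$. The variable $\langle u_i,p^1-x\rangle$ has mean $\eta/2$ and is at most $\sqrt n$. So the event

$$\langle u_i,p^1-x\rangle\ge\eta/4\tag{11}$$

has probability at least $1/n$. Condition $p^1$ on it.

Let $\alpha$ equal $p^0$ on $G_i$ and $p^1$ on $G_{i+1}\setminus G_i$. It covers every row inside $G_{i+1}$. By Remark 1.6(b), $\|\alpha-x_{G_{i+1}}\|_\psi=\tilde O(z)$. If $p'$ is any 0/1 point of $L$ that equals $\alpha$ on $G_{i+1}$, then by (9), (10) and (11),

$$v^T(p'-p^0)=(v')^T(p'-p^0)\ge\frac\eta8\|f_i\|-\sqrt n\,\|g_{i+1}\|>0.$$

So $p'$ violates $\ell$.

Take the extension specified by $G_{i+1}$ and $w=0$. Complete $\alpha$ to a point $p$ by Lemma 3.5, with $y=x$, covering the remaining rows inside $F'$. Finally, condition on admissibility. Then $\|p-x\|_\psi=\tilde O(z)$ and $\ell$ is dead. ■

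*Proof of Lemma 2.2(c).* Let $(F',E')$ and $p^+$ be given by Lemma 4.1, and put $g=\mathbf Ep^+-x$. Then $g$ is orthogonal to $\hat E$, $\|g\|_\infty\le1$, and $\|g\|=\tilde O(z)$. The point $y=x-(\eta/2)g$ lies in $L$ and is within $\eta$ of $\rho$ outside $F$.

Apply Lemma 3.5 to $y$ with $H=F$, covering the rows inside $F'$, and condition on admissibility. This gives a random admissible point $p^-$ with $\|p^--y\|_\psi\le2t^2$.

Let $p$ be $p^+$ with probability $\eta/(2+\eta)$, and $p^-$ otherwise. Then $\|p-x\|_\psi=\tilde O(z)$. The multiples of $g$ cancel in the mean, so

$$\|\mathbf E(p-x)\|=\frac2{2+\eta}\,\|\mathbf Ep^--y\|\le2t^2.$$

All outcomes of $L'=p+(\hat E')^\perp$ are translates of each other, and $\ell$ is dead at $L'$ with probability at least $\eta/3$. The bounds on $x_{L'}-x$ follow from (7). ■

## 5 Related results

The proof does not depend on how cuts are generated, provided each follows from two earlier inequalities.

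**Theorem 5.1** *Let $A$ be as in Theorem 1.3. Consider a sequence of linear inequalities that ends with $0\le-1$. Suppose each member belongs to the system $Ax\ge e$, $0\le x\le e$, $e^Tx\le n/(k-5\Delta)$, or holds at all 0/1 points that satisfy some two earlier members. Then the sequence has length at least $n^{\gamma\ln n/\ln\ln n}-1$.*

*Proof.* Step 1 of the proof of Theorem 1.3 used only that every 0/1 point satisfies one of the two inequalities leaving a node. Build a tree by branching on the members of the sequence in order. The first child receives the member itself, and the branching continues there. The second child is a leaf, and receives an inequality satisfied by exactly those 0/1 points that violate the member.

At each leaf $u$, some three or fewer inequalities of $\mathcal I(u)$ have no common 0/1 solution. If the sequence were shorter than claimed, Step 1 would reach a leaf at which all of $\mathcal I(u)$ is $t^5$-safe. This contradicts Lemma 2.3(i). ■

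The free closures also contain the inequalities on which [BZ06] is based. Recall that an inequality with nonnegative coefficients has *pitch* at most $h$ if any $h$ of its nonzero coefficients sum to at least its right-hand side.

**Remark 5.2** *The split closure of rank $kh$ of the relaxation of (1) satisfies every valid inequality of pitch at most $h$. Hence Theorem 1.3 covers trees that are given all valid inequalities of pitch at most $n^{1/200}/k$ for free and prune by linear programming.*

Indeed, let $Q$ be a rational polytope contained in the relaxation and containing all feasible 0/1 points. Convexifying the $k$ variables of a row $R$ one at a time shows that $Q^{(k)}\subseteq\mathrm{conv}\bigcup_{j\in R}\{x\in Q:x_j=1\}$. By [FHW21, Theorem 4], if $Q$ satisfies the valid inequalities of pitch at most $h$, the intersection of these convex hulls over all rows satisfies those of pitch at most $h+1$.

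Two questions remain. Our bound is quasi-polynomial, because each phase loses a polylogarithmic factor in safety. We expect an exponential bound to hold, but do not prove it. Also, the argument needs rows of size at least $10\Delta$, so it says nothing about vertex cover in graphs.

## Appendix – Random matrices

Let $A$ have $m=O(n^C)$ independent, uniformly random rows with $k\le\ln^3n$ ones each, where $C$ is a fixed positive integer. Put $\Delta=2C$ and assume $k\ge10\Delta$.

*Expansion.* Reveal the $kr$ columns of a given family of $r\le\sqrt n$ rows one at a time. Each repeats an earlier column with probability at most $2kr/n$. The family violates Definition 1.2 only if there are at least $\Delta r$ repeats. So the probability that some family of $r$ rows does so is at most

$$\binom mr\binom{kr}{\Delta r}\Bigl(\frac{2kr}n\Bigr)^{\Delta r}\le\Bigl[\frac{3m}r\Bigl(\frac{6k^2r}n\Bigr)^{\Delta}\Bigr]^r\le\bigl[O(k^{2\Delta}n^{-1/2})\bigr]^r.$$

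The sum over $r$ tends to 0. Thus $A$ is $\Delta$-expanding with probability tending to 1.

*The optimum.* A fixed set of at most $\theta n$ columns misses a random row with probability at least $(1-\theta-k/n)^k$. Suppose that

$$m\,(1-\theta-k/n)^k\ge n.\tag{12}$$

Then the set covers all rows with probability at most $\exp(-n)$. There are at most $2^n$ sets, so $\mathrm{OPT}(A)>\theta n$ with probability tending to 1.

*Proof of Theorem 1.1.* Take $C=\lceil3/\epsilon\rceil$, $k=\lceil\ln^2n\rceil$ and $\theta=(C-2)(\ln n)/k$. Then (12) holds for large $n$. Since $\mathrm{LP}(A)\le n/k$, we obtain (i).

By Chernoff's bound, with probability tending to 1 every column lies in at most $(1+o(1))mk/n$ rows. Summing the rows then gives $\mathrm{LP}(A)\ge(1-o(1))n/k$. Hence $(1+\epsilon)\mathrm{LP}(A)\ge n/(k-5\Delta)+1$ for large $n$, and (ii) follows from Theorem 1.3. ■

*Proof of Corollary 1.4.* Here $C=1$ and $\Delta=2$, and (12) holds with $\theta=1-\epsilon$ for large $n$. Apply Theorem 1.3. ■
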